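\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\cH}{\mathcal{H}}

\title{Selling Many Items with Few Samples: The Exact Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $k$ items to a buyer with additive, independent values. She knows the distributions only through $m$ samples, and wants a truthful mechanism that earns a $1-\eps$ fraction of the optimal revenue. For one item, $\tilde\Theta(\eps^{-3/2})$ samples are necessary and sufficient for $\alpha$-strongly regular distributions, whatever the value of $\alpha>0$.

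Our first set of results determines the answer when the number of items is arbitrary. For every $0<\alpha<1$ it is
\[ \tilde\Theta\big(\eps^{-\max\{2,\,1/\alpha\}}\big), \]
with no dependence on $k$. The upper bound $\tilde O(\eps^{-2})$ also covers monotone hazard rate (MHR) distributions. So for $\alpha\ge\frac12$, learning the optimal mechanism for any number of items costs about as many samples as estimating the revenue of one price for one item. Below $\alpha=\frac12$ the exponent grows, and regular distributions require $\exp(\tilde\Omega(1/\eps))$ samples.

Our second set of results shows that the exponent $\frac32$ is lost with the second item. Two items require $\Omega(\eps^{-2})$ samples for every $\alpha<1$, and $\Omega(\eps^{-7/4})$ samples in the MHR case.
\end{abstract}

\section{Introduction}

Consider a seller with $k$ items and one buyer. The buyer's values for the items are drawn independently, and his value for a set is the sum of its item values. A seller who knows the distributions can offer the menu of priced lotteries with the highest expected revenue. A seller who has only seen the values of $m$ earlier buyers must settle for less. Following Cole and Roughgarden~\cite{CR14}, we ask how large $m$ must be for her to lose at most an $\eps$ fraction.

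Huang, Mansour, and Roughgarden~\cite{HMR} answered this question for $k=1$. Regular distributions need $\tilde\Theta(\eps^{-3})$ samples. MHR distributions, and the $\alpha$-strongly regular classes that lie between MHR ($\alpha=1$) and regular ($\alpha=0$), need only $\tilde\Theta(\eps^{-3/2})$. This is less than the $\eps^{-2}$ needed to estimate the revenue of a fixed price.

Their analysis relies on the optimal mechanism being a single price. With two items, the optimal menu can already be infinite~\cite{DDT17}, and raising the buyer's values can lower the optimal revenue~\cite{HR15}. Gonczarowski and Weinberg~\cite{GW18} showed that near-optimal mechanisms can still be learned, from a number of samples polynomial in $k$, in $1/\eps$, and in a bound on the values. This leaves open what additional items really cost.

\subsection{Our Results}

An {\em $m$-sample strategy} maps $m$ i.i.d.\ value vectors from $D=D_1\times\dots\times D_k$ to a truthful mechanism. It is {\em $(1-\eps)$-approximate} for a class of distributions if, for every $D$ in the class, its expected revenue is at least $1-\eps$ times that of the best mechanism for $D$. As in~\cite{HMR}, the expectation includes the samples. The benchmark allows all randomized mechanisms.

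\begin{table}[h]
\renewcommand{\arraystretch}{1.25}
\centering
\begin{tabular}{|c|c|l|l|}
\hline
& One item & \multicolumn{2}{c|}{Any number of items}\\
& \cite{HMR} & Upper bound (Thm.~\ref{thm:ub}) & Lower bound\\
\hline
MHR & $\tilde\Theta(\eps^{-3/2})$ & $\tilde O(\eps^{-2})$ & $\Omega(\eps^{-7/4})$ (Thm.~\ref{thm:twomhr})\\
$\frac12\le\alpha<1$ & $\tilde\Theta(\eps^{-3/2})$ & $\tilde O(\eps^{-2})$ & $\Omega(\eps^{-2})$ (Thm.~\ref{thm:two})\\
$0<\alpha<\frac12$ & $\tilde\Theta(\eps^{-3/2})$ & $\tilde O(\eps^{-1/\alpha})$ & $\tilde\Omega(\eps^{-1/\alpha})$ (Thm.~\ref{thm:lb})\\
Regular & $\tilde\Theta(\eps^{-3})$ & --- & $\exp(\tilde\Omega(1/\eps))$ (Thm.~\ref{thm:lb})\\
\hline
\end{tabular}
\caption{Samples needed for a $(1-\eps)$-approximation. Hidden constants depend only on $\alpha$, and tildes hide only powers of $\log(1/\eps)$.}
\label{tab}
\end{table}

Our main result is that the sample complexity for arbitrarily many items is $\tilde\Theta(\eps^{-\max\{2,1/\alpha\}})$ for every $0<\alpha<1$; see Table~\ref{tab}. The number of items does not enter even logarithmically. The parameter $\alpha$, which affects only constants when $k=1$, now determines the exponent. The transition is at $\alpha=\frac12$, where the variance of a value can become infinite.

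Our second set of results concerns two items. For every $\alpha<1$, optimizing revenue is already as hard as estimating it. Thus for $\frac12\le\alpha<1$ the second item raises the exponent from $\frac32$ to $2$, and no further item changes it. For MHR distributions, the second item raises the exponent to at least $\frac74$.

We do not close the gap between $\frac74$ and $2$ at the endpoint $\alpha=1$, and at $\alpha=0$ we prove only a lower bound. Our strategy solves a revenue maximization problem for an explicit product distribution, and we make no claim about running time.

\subsection{A Few Technical Highlights}

First, we remove a square root from a standard argument. A small discount on all prices protects a menu against small changes in the values~\cite{BBHM05}, but the usual analysis turns an error of $\gamma$ into a loss of $\sqrt\gamma$. We instead move continuously from the estimated distribution to the true one, and let the discount grow at rate $\eta$ on the way. Let $H$ be the Hessian of the buyer's utility, and let $w$ be the velocity of his value vector $v$. Up to the direct cost of the discount, his payment changes at rate $\eta\,v^\top Hv+w^\top Hv$. Truthfulness makes $H$ positive semidefinite, so this is at least $-w^\top Hw/4\eta$. The best $\eta$ gives a loss that is linear in the error.

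Second, we keep errors from accumulating over the items. Each item is occasionally set aside, and the mechanism is given a surrogate for its value. The surrogates are built from fresh samples and cancel the coarse part of the sampling error in expectation. The items set aside are sold together as one lottery. Its value is concentrated, so a small item can be set aside often at little cost.

Third, the lower bound for many items has an unexpected source. Items that look identical in the data may have different tails. A seller who knows which items have long tails sells them in a bundle of their own, and so risks less when she prices aggressively. We bound the revenue of every other seller precisely enough to detect this gain.

\subsection{Further Related Work}

For one item, Guo, Huang, and Zhang~\cite{GHZ19} treat many bidders, and Jin et al.~\cite{JTWZ26} remove the logarithm from the single-buyer MHR bound. For many items, the closest work is~\cite{GW18}, along with the later treatments in~\cite{BCD20,GHTZ21}. These papers allow several bidders and more general valuations. They give additive guarantees for bounded values, with sample bounds polynomial in $k$. Constant-factor approximations are learned in~\cite{GK16,CD17,BSV}, in some cases with sample bounds free of $k$. Without independence, exponentially many samples can be necessary~\cite{DHN14}.

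Several ingredients come from earlier work. Large bundles extract almost all of the surplus~\cite{A99,BB99}. Cai and Huang~\cite{CH13} use this to split MHR items into a bounded number of important ones and a concentrated remainder, and our heavy and light items follow their idea. That split already suggests some $k$-free polynomial bound for MHR items; the work here lies in finding the exponent. Surrogate values come from black-box reductions~\cite{HKM11,BH11}. Guo et al.~\cite{GHZ19} also optimize against a distorted empirical distribution, although they shade it down and we inflate its tail. Our two-item instances are solved by integration by parts, in the manner of~\cite{DDT17,GK18}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Distributions.}
A value distribution has c.d.f.\ $F$, quantile $q=1-F$, and a density $f$ that is positive on an interval. It is {\em $\alpha$-strongly regular} if $\phi(t)-\alpha t$ is nondecreasing there, where $\phi(t)=t-q(t)/f(t)$ is the virtual value. The classes shrink as $\alpha$ grows. For $\alpha<1$, the condition is equivalent to convexity of $q^{\alpha-1}$ on $\{t\ge0:q(t)>0\}$ (see~\cite{E13}). We call $s$ a {\em scale} of the distribution if $\frac13\le q(s)\le\frac23$.

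\begin{lemma}\label{lem:dist}
Let $0<a\le\frac12$. An $a$-strongly regular distribution with scale $s$ satisfies $t\,q(t)^{1-a}\le5s$ and $f(t)\ge F(t)q(t)/t$. It gives probability at least $\frac18$ to $[s/2,s]$, and its mean lies in $[s/3,5s/a]$.
\end{lemma}

\paragraph{Mechanisms.}
A mechanism $M$ has an allocation $x(v)\in[0,1]^k$ and a payment $p(v)$. It is truthful and individually rational in expectation over its own coins. Equivalently, $u(v)=x(v)\cdot v-p(v)$ is nonnegative and convex with subgradient $x(v)$. Raising all payments by $u(0)$, we may assume that $0\le p(v)\le\|v\|_1$. We write $\Rev(M,D)$ for the expected payment and $\Rev(D)$ for its supremum over $M$.

A mechanism is {\em smooth} if $u$ is infinitely differentiable. In that case $\nabla p(v)=Hv$, where $H=\nabla^2u(v)\succeq0$. The {\em discounted} mechanism $M^{(\delta)}$ has utility $e^{-\delta}u(e^\delta v)$ and payment $e^{-\delta}p(e^\delta v)$.

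We use three ways of modifying a mechanism. The first is the usual discounting argument, and the second is the marginal mechanism of~\cite{CH13,HN17}.

\begin{lemma}\label{lem:mod}
Let $M$ be a mechanism and $D$ a product distribution.
\begin{enumerate}
\item[(a)] If all prices on a menu are multiplied by $1-\delta$, then type $v'$ picks an option whose old price is at least $p(v)-\|v-v'\|_1/\delta$. Hence $\Rev$ is continuous under uniformly small changes to the values, and $\Rev(D)$ is approached by smooth mechanisms.
\item[(b)] Fix a set $S$ and values $z_S$. Running $M$ on $(z_S,v_{-S})$, and paying the buyer $z_ix_i$ in place of each item $i\in S$, is a mechanism for the other items. Hence $\Rev(M,D)\le\Rev(D_{-S})+\sum_{i\in S}\E[v_ix_i(v)]$.
\item[(c)] For any caps $c_1,\dots,c_k$, there is a mechanism in which type $v$ pays at least $p(\min\{v,c\})$. Hence $\Rev(D)\ge\Rev(D')$ if every ratio $D'_i(t,\infty)/D_i(t,\infty)$ is nonincreasing in $t$.
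\end{enumerate}
\end{lemma}

Both lemmas are proved in the Appendix.

\paragraph{Concentration.}
If $Y$ is a sum of independent nonnegative variables $X_i$, then~\cite{M03}
\begin{equation}\label{eq:lower}
\Pr[Y\le\E Y-t]\le\exp\Big(-t^2\big/\,2\textstyle\sum_i\E X_i^2\Big).
\end{equation}
Let $L=100\ln m$ and $\gamma=\sqrt{L/m}$. Let $\hat C$ be the empirical distribution of $m$ samples from a distribution $C$ on the line. The relative Vapnik--Chervonenkis bounds~\cite[Theorem 5.1]{BBL05} imply that, with probability at least $1-m^{-10}$,
\begin{equation}\label{eq:vc}
\Big|\sqrt{\hat C(I)}-\sqrt{C(I)}\Big|\le\gamma\quad\text{for every interval } I.
\end{equation}

\section{Asymptotic Upper Bound}\label{sec:ub}

\begin{theorem}\label{thm:ub}
For every $0<\alpha\le1$, there is a strategy with $\tilde O(\eps^{-\max\{2,1/\alpha\}})$ samples that is $(1-\eps)$-approximate for any number of independent $\alpha$-strongly regular items.
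\end{theorem}

We use five independent batches of $m$ samples, where $m$ is large in terms of $\alpha$. Set
\[ a=\min\{\alpha,\tfrac12\},\qquad \xi=\gamma^{2a},\qquad \eta=L^3\xi. \]
We will lose a fraction $O(L\eta)=\tilde O(m^{-a})$ of the optimal revenue, which proves the theorem.

\subsection{Scales and Bundles}

Let $\mu_i=\E v_i$, and let $s_i$ be the median of the first batch for item $i$. Choose the unit of money so that $\sum_is_i=1$. Call $i$ {\em bad} if $s_i$ is not a scale of $D_i$. When $k$ is huge some items will be bad, but they are negligible.

\begin{lemma}\label{lem:scales}
With probability at least $1-1/m$, both $\sum_i\mu_i$ and $\Rev(D)$ are $\Theta(1)$, and $\sum_{i\text{ bad}}(s_i+\mu_i)=O(m^{-2})$.
\end{lemma}

The proof is in the Appendix, and we condition on this event from now on. Let $b_i=s_i^a$. Item $i$ is {\em heavy} if $b_i\ge\eta$, and {\em light} otherwise. A heavy item has $s_i\ge L^6\gamma^2$. So the set $\cH$ of heavy items has at most $m$ elements, none of them bad. For $i\in\cH$ we measure depth in the upper tail by
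\[ n_i(q)=\max\{1,(s_i/q)^{1-a}\},\qquad N_i(t)=n_i(q_i(t)). \]
Lemma~\ref{lem:dist} and $a\le\frac12$ give
\begin{equation}\label{eq:basic}
t\le5b_iN_i(t),\qquad \frac{\gamma}{\sqrt{s_i}}\le\frac{\xi}{b_i},\qquad \gamma\,n_i(q)\sqrt q=O\Big(\frac{\xi s_i}{b_i}\Big)\ \text{ for }\gamma^2\le q\le4s_i.
\end{equation}

The next lemma says how much of each item can be bundled at little cost.

\begin{lemma}\label{lem:bundle}
Let $y_i\ge0$ be independent with $\Pr[y_i>t]=O((s_i/t)^{1/(1-a)})$, and let $0\le\theta_i\le\min\{1,\eta/b_i\}$. Then $Y=\sum_i\theta_iy_i$ is at least $\E Y-O(L\eta)$ with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
We have $\Pr[\theta_iy_i>t]=O(s_i(\eta/t)^\beta)$, where $\beta=1/(1-a)\in(1,2]$. So truncating each term at $\eta$ lowers $\E Y$ by $O(\eta)$. The second moments of the truncated terms sum to at most $2\eta^2\E Y+O(\int_{\eta^2}^\eta t(\eta/t)^\beta dt)=O(L\eta^2)$. Now apply \eqref{eq:lower}.
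\end{proof}

\subsection{Two Properties of Near-Optimal Mechanisms}

This subsection and the next involve only heavy items. It is convenient to work with unnormalized measures. A measure is normalized whenever it is used as a value distribution.

\begin{definition}
A measure $W_i$ with bounded support and total mass in $[\frac12,2]$ is {\em tame} if $W_i[s_i/2,s_i]=\Omega(1)$ and, for all $t$, we have $W_i[t,\infty)=O(q_i(t))$ and $W_i[0,t]=O(F_i(t)+s_i)$.
\end{definition}

Given a smooth mechanism and a product $W$ of tame measures, define
\[ \bar x_i(t)=\E\,x_i(t,v_{-i}),\qquad h_i=1-\bar x_i(s_i),\qquad g_i(t)=\E\,p(t,v_{-i}), \]
\[ r_i(t)=g_i(t)-\E\,p(v)-\int_0^ty\,\bar x_i'(y)\,dy. \]
Thus $h_i$ is the probability that item $i$ is withheld at a typical value. We show that a near-optimal mechanism rarely withholds small items, and gains little when one of them has a high value.

\begin{lemma}\label{lem:two}
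Suppose that $\Rev(M,W)\ge\Rev(W)-\rho$. Then:
\begin{enumerate}
\item[(a)] $\sum_is_i(1+h_i/b_i)=O(L+\rho/\eta)$.
\item[(b)] $r_i(t)\le\rho+O\big((b_i+h_i)\sqrt{N_i(t)}\big)$. If $b_i\sqrt{N_i(t)}\ge\frac12$, then also $|r_i(t)|=O\big(b_i\sqrt{N_i(t)}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S$ contain each item $i$ with probability $\theta_i=\eta/b_i$. A seller can run a near-optimal mechanism on the items outside $S$, and separately offer the lottery $S$ at a fixed price. By Lemma~\ref{lem:bundle},
\[ \Rev(W)\ge\E_S\Rev(W_{-S})+\textstyle\sum_i\theta_i\E v_i-O(L\eta). \]
Comparing with Lemma~\ref{lem:mod}(b) gives $\sum_i\theta_i\E[v_i(1-x_i)]\le\rho+O(L\eta)$. Since $\bar x_i$ is nondecreasing and $W_i$ is tame, $\E[v_i(1-x_i)]=\Omega(s_ih_i)$.

(b) Write $x=x(t,v_{-i})$ and $p=p(t,v_{-i})$. Integration by parts gives
\[ p-\int_0^ty\,\partial_ix_i(y,v_{-i})\,dy=x_{-i}\cdot v_{-i}-u(0,v_{-i}), \]
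which has absolute value at most $\|v_{-i}\|_1$. So $|r_i(t)|=O(1)$. This settles the case in which $\delta:=b_i\sqrt{N_i(t)}$ is at least $\frac12$.

Now let $\delta<\frac12$. For each $v_{-i}$, let $\hat p=p+t(1-x_i)$ and offer $x_{-i}$ at price $(1-\delta)\hat p-s_i$. Together with the option to leave, this is a menu for the items other than $i$. A buyer who stays pays at least $(1-\delta)p-s_i$, by Lemma~\ref{lem:mod}(a). A buyer who leaves has $u(t,v_{-i})-t+s_i+\delta\hat p\le0$. As $u(t,v_{-i})\ge(t-s_i)x_i(s_i,v_{-i})$, this implies $\delta p\le t(1-x_i(s_i,v_{-i}))$. Taking expectations over both cases,
\[ \Rev(W)\ge\Rev(W_{-i})\ge(1-\delta)g_i(t)-s_i-th_i/\delta. \]
We have $\Rev(W)=O(1)$, $s_i\le\delta$, and $t/\delta\le5\sqrt{N_i(t)}$. The claim follows because $r_i(t)\le g_i(t)-\E\,p(v)$.
\end{proof}

\subsection{Moving Between Distributions}

We now bound the cost of optimizing for $Q$ when values are drawn from $P$. The difference may have two parts: one with a very small c.d.f., and one that mainly removes mass from the upper tail. Let
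\[ \omega_i(t)=\min\Big\{1,\ \frac{s_i}{\min\{F_i(t),q_i(t)\}}\Big\}. \]

\begin{definition}\label{def:adm}
A pair of tame measures $(P_i,Q_i)$ is {\em admissible} if $P_i-Q_i=\zeta_i+\nu_i$, where:
\begin{enumerate}
\item[(A1)] $\zeta_i$ has total mass zero. Writing $\Delta_i(t)=\zeta_i(t,\infty)$, and $f_i^P$ for the density of the absolutely continuous part of $P_i$,
\[ \Delta_i(t)^2\le O(\gamma^2)\,\omega_i(t)f_i^P(t)\cdot\begin{cases}s_i&\text{if }t\le s_i,\\ b_i&\text{if }t>s_i.\end{cases} \]
\item[(A2)] $\nu_i\le0$ on the set where $b_i\sqrt{N_i}<\frac12$. Both $\int\sqrt{N_i}\,d|\nu_i|$ and $\sup_t t\,|\nu_i(t,\infty)|$ are $O(L^2\xi s_i/b_i)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:path}
Let $P=\prod_iP_i$ and $Q=\prod_iQ_i$, where every pair is admissible. Then $\Rev(P)\ge\Rev(Q)-O(\eta)$. Moreover, if $M$ is smooth and $\Rev(M,Q)\ge\Rev(Q)-\eta$, then
\[ \Rev(M^{(\eta)},P)\ge2\Rev(Q)-\Rev(P)-O(\eta). \]
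\end{lemma}

\begin{proof}
For $\tau\in[0,1]$, let $W_i^\tau=(Q_i+\tau^2(P_i-Q_i))/Z_i$, where $Z_i=Z_i(\tau)\in[\frac12,2]$ normalizes the measure. Let $R=\sup_\tau\Rev(W^\tau)$. Fix a smooth $M$ and a starting time $\tau_0$, and for $\tau\ge\tau_0$ put
\[ \rho(\tau)=R-\Rev\big(M^{(\eta(\tau-\tau_0))},W^\tau\big)\ge0. \]
We claim that
\begin{equation}\label{eq:ode}
\rho'\le O(\eta+\rho/L).
\end{equation}
In proving this, all notation refers to the mechanism and the distribution at time $\tau>0$. Lemma~\ref{lem:two} applies to them with $\rho=\rho(\tau)$. Differentiating,
\begin{equation}\label{eq:deriv}
-\rho'=\eta\,\E[v^\top Hv-p]+\sum_i\frac{2\tau}{Z_i}\int g_i\,d\zeta_i+\sum_i\frac{2\tau}{Z_i}\int(g_i-\E p)\,d\nu_i .
\end{equation}

{\em The first two terms.} We have $\int g_i\,d\zeta_i=\int\Delta_ig_i'\,dt$. Let $w_i=w_i(v_i)$ be the density of $(2\tau/Z_i)\Delta_i\,dt$ with respect to $W_i^\tau$. Since $dW_i^\tau\ge(\tau^2/Z_i)f_i^P\,dt$, this density exists by (A1), and $w_i^2\,dW_i^\tau\le8(\Delta_i^2/f_i^P)\,dt$. The first sum in \eqref{eq:deriv} equals $\E[w^\top Hv]$. As $H\succeq0$,
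\[ \eta\,v^\top Hv+w^\top Hv\ge-\frac{w^\top Hw}{4\eta},\qquad
w^\top Hw\le\Big(\sum_i|w_i|\sqrt{H_{ii}}\Big)^2\le\sum_i(1+X_{-i})\frac{w_i^2H_{ii}}{\omega_i(v_i)}, \]
where $X_{-i}=\sum_{j\ne i}\omega_j(v_j)$. Fix $v_{-i}$ and integrate the $i$th term over $v_i$. By (A1) and $H_{ii}=\partial_ix_i$, the result is at most
\[ O(\gamma^2)\,(1+X_{-i})\,\big(s_i+b_i(1-x_i(s_i,v_{-i}))\big). \]
Tameness gives $\Pr[\omega_j(v_j)>y]=O(s_j/y)$, so $\E\,\omega_j(v_j)=O(Ls_j)$. Thus $X_{-i}$ is a sum of independent $[0,1]$ variables with total mean $O(L)$. By the Chernoff bound, its expected excess over a suitable $O(L)$ threshold is at most $e^{-L}$. Using \eqref{eq:basic} and Lemma~\ref{lem:two}(a),
\[ \E[w^\top Hw]\le O(L\gamma^2)\sum_i(s_i+b_ih_i)\le O(L\xi^2)\sum_is_i\Big(1+\frac{h_i}{b_i}\Big)\le O(L\xi^2)\Big(L+\frac\rho\eta\Big). \]
Since $\eta=L^3\xi$ and $\E p=O(1)$, the first two terms of \eqref{eq:deriv} sum to at least $-O(\eta+\rho/L)$.

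{\em The last term.} By the definition of $r_i$,
\[ \int(g_i-\E p)\,d\nu_i=\int r_i\,d\nu_i+\int_0^\infty t\,\nu_i(t,\infty)\,\bar x_i'(t)\,dt. \]
Let $\kappa_i=L^2\xi s_i/b_i$. By (A2), the positive part of $\nu_i$ lies where the two-sided bound of Lemma~\ref{lem:two}(b) holds. On the negative part we need only the upper bound on $r_i$. So $\int r_i\,d\nu_i\ge-O(\kappa_i)(\rho+b_i+h_i)$. Splitting the other integral at $s_i$ bounds its absolute value by $O(\kappa_i)(s_i+h_i)$. Finally, $\sum_i\kappa_i\le1/L$ because $b_i\ge\eta$, and $\sum_i\kappa_i(b_i+h_i)=O(\eta+\rho/L)$ by Lemma~\ref{lem:two}(a). This proves \eqref{eq:ode}.

Gronwall's inequality now gives $\rho(1)\le2\rho(\tau_0)+O(\eta)$. Choosing $\tau_0$ and $M$ with $\rho(\tau_0)\le\eta$ shows that $R\le\Rev(P)+O(\eta)$, which implies the first claim. Choosing $\tau_0=0$ and the given $M$ shows that $\Rev(M^{(\eta)},P)\ge2\Rev(Q)-R-O(\eta)$, which implies the second.
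\end{proof}

\subsection{The Strategy}

The true and empirical distributions are too far apart to be admissible. We bring them closer with surrogate values, and inflate the empirical tail to obtain the sign condition in (A2). Each step below uses its own batch, and Steps 2--4 concern only heavy items.

\begin{enumerate}
\item {\em Scales.} Compute the $s_i$ and $\cH$. For $i\in\cH$, let $\lambda_i=5\gamma/\sqrt{s_i}$ and $\theta_i=\lambda_i/(1+\lambda_i)$. For light items, let $\theta_i=1$.

\item {\em Caps.} Let $q_i^*$ solve $q=L\gamma^2\min\{n_i(q),b_i^{-2}\}$. Note that $L\gamma^2\le q_i^*\le s_i/L$. Let $c_i$ be the $\lceil mq_i^*\rceil$-th largest sample, and let $C_i$ be the distribution of $\min\{v_i,c_i\}$.

\item {\em Core mechanism.} Let $\hat C_i$ be the empirical distribution of the capped samples, and let $\hat q_i(t)=\hat C_i[t,\infty)$. Partition $[0,c_i]$ into intervals, called {\em bins}, of empirical mass between $s_i$ and $3s_i$. Let $T_i$ be the top bin. For a large constant $K$, define
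\[ \psi_i(t)=\mathbf 1[t\in T_i]\cdot K\gamma\sqrt{\frac{\min\{n_i(\hat q_i(t)),b_i^{-2}\}}{\hat q_i(t)}},\qquad Q_i=(1+\lambda_i+\psi_i)\,\hat C_i. \]
Pick a smooth $M$ with $\Rev(M,Q)\ge\Rev(Q)-\eta$. The core mechanism is $M^{(\eta)}$.

\item {\em Surrogates.} Let $\hat C_i'$ be a fresh empirical distribution of capped samples, and let $U_i$ be uniform on $[0,s_i]$. For a distribution $G$, let $\Pi_iG=\sum_{\text{bins }B}G(B)\,\hat C_i(\cdot\mid B)$. Put
\[ A_i=(1+\lambda_i)\hat C_i-\Pi_i\hat C_i'+\gamma^2(U_i-\hat C_i). \]
This has total mass $\lambda_i$. If it is not a nonnegative measure, replace it by $\lambda_i\hat C_i$.

\item {\em Lottery price.} Take the smallest value of $\sum_i\theta_iv_i$ in the last batch.
\end{enumerate}

The final mechanism secretly puts each item $i$ in a set $S$ with probability $\theta_i$, independently. It offers the lottery $S$ at the price from Step 5. Separately, it runs the core mechanism on the heavy items. For $i\notin S$ the input is $\min\{v_i,c_i\}$, as in Lemma~\ref{lem:mod}(c). For $i\in S$ the input is a surrogate $z_i\sim A_i/\lambda_i$, and the allocation is paid in cash, as in Lemma~\ref{lem:mod}(b).

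The two parts use disjoint items and the buyer is additive, so the result is truthful for every realization of the samples. We normalize its payments to be nonnegative. If some step is undefined, we sell nothing.

\subsection{Proof of Theorem~\ref{thm:ub}}

Call a batch {\em typical} if \eqref{eq:vc} holds for every heavy item. This has probability at least $1-m^{-9}$. Define
\[ \bar A_i=(1+\lambda_i)\hat C_i-\Pi_iC_i+\gamma^2(U_i-\hat C_i),\qquad P_i=C_i+\bar A_i. \]
The following lemma is a calculation with \eqref{eq:vc}, given in full in the Appendix.

\begin{lemma}\label{lem:verify}
Let $i\in\cH$. If the second batch is typical, then the restrictions of $D_i$ to $[0,c_i]$ and to $[0,c']$ form an admissible pair, uniformly in $c'\ge c_i$. If the third batch is also typical, then $(P_i,Q_i)$ is admissible and $\int t\,d\bar A_i\le\lambda_i\mu_i+O(L\xi s_i)$.
\end{lemma}

Let $\mu_{\mathrm{light}}$ be the total mean of the light items.

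\begin{lemma}\label{lem:sim}
Fix typical second and third batches. With any mechanism $M'$ as its core, the final mechanism has expected revenue at least $\Rev(M',P)+\mu_{\mathrm{light}}-O(L\eta)$.
\end{lemma}

\begin{proof}
If \eqref{eq:vc} holds for $\hat C_i'$, then every bin satisfies
\[ \hat C_i'(B)\le(1+2\gamma/\sqrt{s_i})^2\,\hat C_i(B)\le(1+\lambda_i-\gamma^2)\,\hat C_i(B), \]
so $A_i$ is not replaced. Hence $\E A_i$ is within $O(m^{-10})$ of $\bar A_i$ in total variation.

The $A_i$ are independent across items. So, averaged over the fourth batch, the input of the core has a product distribution within $O(m^{-9})$ of $P$. Payments and cash are at most $\sum_ic_i=O(m)$, so this error is negligible. By Lemma~\ref{lem:verify}, the expected cash for item $i$ is at most $\theta_i\mu_i+O(L\xi s_i)$. The core therefore earns at least $\Rev(M',P)-\sum_{i\in\cH}\theta_i\mu_i-O(\eta)$.

By symmetry, the lottery sells with probability at least $m/(m+1)$. Lemma~\ref{lem:bundle} applies to the items that are not bad, and bad items only increase the price. So with probability at least $1-me^{-L}$, the price is at least $\sum_i\theta_i\mu_i-O(L\eta)$. Adding the two revenues proves the lemma.
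\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Fix a typical second batch. By Lemma~\ref{lem:mod}(b),
\begin{equation}\label{eq:split}
\Rev(D)\le\Rev(D_\cH)+\mu_{\mathrm{light}}.
\end{equation}
Suppose that the third batch is typical. Lemma~\ref{lem:sim} holds for every $M'$, so \eqref{eq:split} implies $\Rev(P)\le\Rev(D_\cH)+O(L\eta)$. By Lemmas~\ref{lem:path} and~\ref{lem:sim}, our strategy then earns at least
\begin{equation}\label{eq:earn}
2\Rev(Q)-\Rev(D_\cH)+\mu_{\mathrm{light}}-O(L\eta).
\end{equation}

It remains to average over the third batch. When it is typical, $\Rev(Q)\ge\Rev(\hat C)$ by Lemma~\ref{lem:mod}(c), because $\psi_i$ is nondecreasing. Atypical batches are negligible, because $\Rev(\hat C)=O(m)$ always. Let $D^\circ$ be $D_\cH$ conditioned on $v_i\le c_i$ for all $i$. Then
\[ \E\,\Rev(\hat C)\ge\Rev(C)\ge\Rev(D^\circ)\ge\Rev(D_\cH)-O(\eta). \]
The first inequality holds because $\E\,\Rev(M',\hat C)=\Rev(M',C)$ for every fixed $M'$. The second is Lemma~\ref{lem:mod}(c). The third follows from Lemmas~\ref{lem:verify} and~\ref{lem:path} on letting $c'\to\infty$. With \eqref{eq:split} and \eqref{eq:earn}, the expected revenue is at least $\Rev(D)-O(L\eta)$, and $\Rev(D)=\Theta(1)$. Failure of the first two batches costs a further fraction $O(1/m)$.
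\end{proof}

\section{Asymptotic Lower Bounds}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $0<\alpha<\frac12$. Every strategy that is $(1-\eps)$-approximate for any number of $\alpha$-strongly regular items uses $\tilde\Omega(\eps^{-1/\alpha})$ samples. For regular items, it uses $\exp(\tilde\Omega(1/\eps))$ samples.
\end{theorem}

The bounds hold for randomized strategies, and the hard instances have $\tilde O(m)$ items.

\subsection{Lower Bound Framework: Comparing Unextracted Surplus}

For a product distribution with finite means, let $\Loss(D)=\sum_i\E v_i-\Rev(D)$. We will draw the $D_i$ independently from a prior. Given the samples, the buyer's values then follow a product distribution $D^{\mathrm{post}}$, and no strategy earns more than $\Rev(D^{\mathrm{post}})$. So the expected regret of every strategy is at least
\begin{equation}\label{eq:regret}
\E\,\Loss(D^{\mathrm{post}})-\E\,\Loss(D).
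\end{equation}
The next lemma lets us disregard the few items about which the samples are informative.

\begin{lemma}\label{lem:loss}
For every set $S$, $\Loss(D)\ge\Loss(D_S)$. If $S$ is random and contains each item with probability $\pi$, then $\E\,\Loss(D_S)\ge\pi\,\Loss(D)$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:mod}(b). For the second, average near-optimal mechanisms for $D_S$ over $S$. No item is allocated with probability above $\pi$, so we may divide all allocations and payments by $\pi$. Thus $\Rev(D)\ge\E\,\Rev(D_S)/\pi$.
\end{proof}

\subsection{The Hard Instances}

Let $0\le\alpha<\frac12$ and $\beta=1/(1-\alpha)\in[1,2)$. Let $X$ satisfy $\Pr[X>t]=t^{-\beta}$ for $t\ge1$, so its virtual value is $\alpha t$. For a large number $c$, put
\[ \mu=\E\min\{X,c\},\quad \Lambda=\mu c^{\beta-1},\quad \ell=\ln\Lambda,\quad d=c\,\ell^{7/(2-\beta)},\quad k=\lceil\ell^{11}d^\beta\rceil. \]
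Choose $c$ so that $m=c^\beta/\ell^3$. Each item is independently {\em long} with probability $\ell^{-3}$, and {\em short} otherwise. A long item is distributed as $\min\{X,d\}$, and a short one as $\min\{X,c\}$. We remove the atoms at the end.

Let $\bar D$ be the resulting mixture. For $v\sim\bar D$, write $v=B+Z$ with $B=\min\{v,c\}$. Integration gives
\[ \E Z^2=\Theta(\ell^{-3}d^{2-\beta}),\qquad (\E Z)^2\le\ell^{-3}\E Z^2,\qquad \E B^2=O(c^{2-\beta}), \]
and a long item has mean at most $2\mu$. Let $V=k\mu$ and $\sigma^2=k\Var Z$. Then
\[ d/\sigma=\Theta(\ell^{-4}),\qquad k\,\E B^2=O(\sigma^2\ell^{-4}),\qquad V/\sigma=\Lambda\,\ell^{\Theta(1)}. \]
Define $z$ by $V=\sigma z^4e^{z^2/2}$, so that $z^2=\Theta(\ell)$.

\begin{lemma}\label{lem:informed}
$\E\,\Loss(D)\le\sigma(z-1/z+O(z^{-2}))$.
\end{lemma}

\begin{proof}
Sell the long items in one bundle and the short items in another. Over the randomness of both the labels and the values, each bundle's value is a sum of $k$ independent nonnegative terms, so \eqref{eq:lower} applies.

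For the long bundle, the second moments sum to at most $\sigma_1^2$, where $\sigma_1=\sqrt{k\E Z^2}+\sqrt{k\E B^2}=\sigma(1+O(z^{-4}))$. Price it $(z-1/z)\sigma_1$ below its mean. Its revenue falls short of its mean by at most
\[ (z-1/z)\sigma_1+2\ell^{-3}Ve^{1-z^2/2}=\sigma(z-1/z+O(z^{-2})). \]
For the short bundle, the second moments sum to $\sigma_2^2$ with $\sigma_2=O(\sigma z^{-4})$. Pricing it $2z\sigma_2$ below its mean loses at most $2z\sigma_2+Ve^{-2z^2}=O(\sigma z^{-2})$.
\end{proof}

\begin{lemma}\label{lem:uninformed}
$\Loss(\bar D^k)\ge\sigma(z-O(z^{-2}))$.
\end{lemma}

\begin{proof}
A mechanism leaves $\E u+\sum_i\E[v_i(1-x_i)]$ unextracted, and we may assume that this is at most $\sigma z$. Let $h(v)=\frac1k\sum_i(1-x_i(c,v_{-i}))$. Since $x_i$ is nondecreasing in $v_i$ and $\E[v_i\mathbf 1[v_i\le c]]\ge\mu/2$, we get
\[ \E h\le2\sigma z/V=2z^{-3}e^{-z^2/2}. \]
We show that a mechanism that withholds so little must leave the buyer a large utility.

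Let $Y=\sum_i(Z_i-\E Z)/\sigma$ and $J(t)=\ln\E e^{-tY}$. For $t\in[0,2z]$, let the subscript $t$ refer to the product distribution with density $e^{-tY-J(t)}$ relative to $\bar D^k$. In each coordinate this density is $1+O(td/\sigma)=1+O(z^{-7})$. Hence $J''(t)=\Var_tY=1+O(z^{-7})$, and so
\[ \E_tY=-t+O(z^{-6}),\qquad J(t)=t^2/2+O(z^{-5}). \]
Let $\Phi$ be the standard normal c.d.f. The Berry--Esseen theorem, whose error here is $O(d/\sigma)$, gives
\[ \E_th\le\Pr_t[Y<-z]+e^{tz-J(t)}\,\E h\le\Phi(t-z)+O(z^{-3}). \]
For fixed $v_{-i}$, both $Z_i$ and $u-x_i(c,v_{-i})Z_i$ are nondecreasing in $v_i$, so their covariance is nonnegative. Therefore
\[ -\frac{d}{dt}\E_tu=\frac1\sigma\sum_i\Cov_t(u,Z_i)\ge\frac{k\Var_tZ}{\sigma}\,(1-\E_th)\ge\sigma\big(\Phi(z-t)-O(z^{-3})\big). \]
Integrate over $[0,2z]$, and use $\E_{2z}u\ge0$ and $\int_0^{2z}\Phi(z-t)\,dt=z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
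Let $S$ be the set of items whose samples are all below $c$. Each item is in $S$ with the same probability, which is at least $1-mc^{-\beta}=1-\ell^{-3}$. Long and short items agree below $c$, so $D_i^{\mathrm{post}}=\bar D$ for $i\in S$. By \eqref{eq:regret} and the last three lemmas, the expected regret is at least $\sigma(1/z-O(z^{-2}))$. Since $\Rev(D)\le2V$, a $(1-\eps)$-approximation requires
\[ \eps=\Omega\Big(\frac{\sigma}{zV}\Big)=\frac1{\Lambda\,(\ln\Lambda)^{O(1)}}. \]
If $\alpha>0$, then $\Lambda=\Theta(c^{\alpha\beta})=\tilde\Theta(m^\alpha)$. If $\alpha=0$, then $\Lambda=\Theta(\ln m)$. This gives the two bounds.

Finally, spread each atom uniformly over a tiny interval to its right. The resulting distributions have densities and are $\alpha$-strongly regular. The set $S$ is unaffected, and by Lemma~\ref{lem:mod}(a) all losses change arbitrarily little.
\end{proof}

\section{Two-Item Regime: Losing the Fast Rate}\label{sec:two}

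The lower bounds for two items use instances that we can solve exactly. Write the two values as $y$ and $z$. Let $y$ be regular and bounded, with bounded density $f$ and quantile $q$. Let $y^*$ satisfy $y^*f(y^*)=q(y^*)$. Assume that $f$ is smooth on $(0,y^*]$, and that
\[ \kappa(y)=2+yf'(y)/f(y) \]
is nonnegative and bounded there. Let $z$ have finite mean, density $g$ on $[z_0,\infty)$, and quantile $\bar G$.

\begin{lemma}\label{lem:slice}
Every mechanism has revenue at most
\[ q(y^*)(y^*+\E z)+\int_0^{y^*}f(y)\int_{z_0}^\infty\big(zg(z)-\kappa(y)\bar G(z)\big)\,x_2(y,z)\,dz\,dy. \]
Equality holds if $u(y,z_0)=0$ for $y<y^*$, and $x=(1,1)$ for $y>y^*$, $z>z_0$.
\end{lemma}

\begin{proof}
The payment is $yx_1+zx_2-u$. For fixed $z$, integration by parts gives
\begin{align*}
\int_0^{y^*}(yx_1-u)f\,dy&=y^*f(y^*)\,u(y^*,z)-\int_0^{y^*}\kappa fu\,dy,\\
\int_{y^*}^\infty(yx_1-u)f\,dy&=-q(y^*)\,u(y^*,z)+\int_{y^*}^\infty(yf-q)\,x_1\,dy.
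\end{align*}
The boundary terms cancel, and by regularity the last integral is at most $y^*q(y^*)$. For $y>y^*$, use $zx_2\le z$. For $y<y^*$, use $\E_z[zx_2-\kappa u]=-\kappa\,u(y,z_0)+\int(zg-\kappa\bar G)\,x_2\,dz$.
\end{proof}

For $\alpha<1$, we arrange an exact tie between selling separately and bundling.

\begin{theorem}\label{thm:two}
For every $\alpha<1$, a strategy that is $(1-\eps)$-approximate for two $\alpha$-strongly regular items uses $\Omega(\eps^{-2})$ samples.
\end{theorem}

\begin{proof}
Let $r=\max\{3,1/(1-\alpha)\}$ and $\bar G(z)=z^{-r}$ for $z\ge1$. The virtual value is $(1-1/r)z$, so this is $\alpha$-strongly regular. Let $f(y)=(r-1)y^{r-2}$ on $[0,1]$. Then $\kappa=r$, and the integrand in Lemma~\ref{lem:slice} vanishes. So two mechanisms are optimal: $M_s$, which posts item prices $y^*$ and $1$, and $M_b$, which sells the bundle at $y^*+1$.

Let $\Gamma(y)$ be the expected payment in $M_b$ minus that in $M_s$, given $y$. It is zero above $y^*$. Below $y^*$ it equals $(y^*+1)(y^*+1-y)^{-r}-1$, which is strictly increasing. Since $\int_0^{y^*}\Gamma f=0$, the constant $d=\int\Gamma(y)(y-\E y)f(y)\,dy$ is positive.

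For small $\delta$, the densities $f_\pm=(1\pm\delta(y-\E y))f$ are increasing, and hence MHR. They average to $f$. So the regrets of any $M$ in the two instances $D_\pm$ sum to at least
\[ \Rev(M_b,D_+)+\Rev(M_s,D_-)-2\Rev(D)=\delta d. \]
The KL divergence between $D_+$ and $D_-$ is $O(\delta^2)$. Take $\delta$ to be a small multiple of $m^{-1/2}$. By Pinsker's inequality, the two sample distributions have statistical distance at most $\frac12$. The expected regret is then at least $\delta d/4$ in one of the instances, while the optimal revenue is $O(1)$.
\end{proof}

For MHR items we instead use optimal menus with a continuum of lotteries. Their prices depend on the derivative of a density, which is hard to estimate.

\begin{theorem}\label{thm:twomhr}
A strategy that is $(1-\eps)$-approximate for two MHR items uses $\Omega(\eps^{-7/4})$ samples.
\end{theorem}

\begin{proof}
Let $\bar G(z)=e^{3-z}$ for $z\ge3$. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$, a small constant $\delta$, and an even integer $n$. For $\sigma\in\{\pm1\}^{n}$, let
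\[ f_\sigma(y)\propto y^{5/4}\exp\Big(-\frac{y^2}8+\frac{\delta}{n^3}\sum_{j=0}^{n-1}\sigma_j\chi(ny-j)\Big)\quad\text{on }[0,1], \]
and let $f_\sigma=f_\sigma(1)$ on $[1,2]$. Then $y^*=1$ and
\[ \kappa_\sigma(y)=3+\frac{1-y^2}4+\frac{\delta y}{n^2}\sum_j\sigma_j\chi'(ny-j). \]
We have $\kappa_\sigma''=-\frac12+O(\delta)$. So $\kappa_\sigma$ is concave, has slope in $[-\frac12,0]$, and decreases to $\kappa_\sigma(1)=3$. In particular $f_\sigma$ is nondecreasing, and hence MHR.

Extend $\kappa_\sigma$ linearly beyond $1$. Then $u=\max\{0,\ z-\kappa_\sigma(y),\ y+z-4\}$ is the utility of a mechanism. It meets the equality conditions of Lemma~\ref{lem:slice} and maximizes the integrand pointwise. So it is optimal, and every mechanism has regret at least $\sum_jR_j(\sigma)$, where
\[ R_j(\sigma)=\int_{j/n}^{(j+1)/n}f_\sigma(y)\int_3^\infty|z-\kappa_\sigma(y)|\,e^{3-z}\,\big|x_2(y,z)-\mathbf 1[z>\kappa_\sigma(y)]\big|\,dz\,dy. \]

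Let $\sigma$ and $\sigma'$ differ only in a coordinate $j\ge n/2$. The two indicators disagree when $z$ lies between $\kappa_\sigma(y)$ and $\kappa_{\sigma'}(y)$. Hence, for every mechanism,
\[ R_j(\sigma)+R_j(\sigma')=\Omega\Big(\int_0^1(\kappa_\sigma-\kappa_{\sigma'})^2\,dy\Big)=\Omega(n^{-5}). \]
Before normalization, $f_\sigma$ and $f_{\sigma'}$ differ by a factor $1+O(n^{-3})$ on a set of mass $O(1/n)$. So their KL divergence is $O(n^{-7})$. Take $n$ to be a large multiple of $m^{1/7}$, so that the sample distributions have statistical distance at most $\frac12$. For uniformly random $\sigma$, each of these $n/2$ terms $R_j(\sigma)$ then has expectation $\Omega(n^{-5})$, as in Assouad's lemma. The expected regret is $\Omega(n^{-4})=\Omega(m^{-4/7})$, and the optimal revenue is $O(1)$.
\end{proof}

\appendix

\section{Missing Proofs from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
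The convex function $q^{a-1}$ equals $1$ at $0$ and is at least $\sqrt{3/2}>\frac65$ at $s$. So $q(t)^{a-1}\ge t/5s$ for $t\ge s$, and this is trivial for $t<s$. Integrating the tail bounds the mean by $5s/a$, and the mean is at least $sq(s)\ge s/3$.

By regularity, the odds $F/q=1/q-1$ are convex, and they vanish at $0$. Their derivative $f/q^2$ is therefore at least $F/(qt)$. Also, if $o\in[\frac12,2]$ denotes the odds at $s$, then the odds at $s/2$ are at most $o/2$. Thus $F(s)-F(s/2)\ge\frac{o}{(1+o)(2+o)}\ge\frac18$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mod}]
We take menus to be closed, so that best options exist.

(a) Let $(x,p)$ be the choice of $v$ before the discount, and $(x',p')$ the choice of $v'$ after it, both with their old prices. Adding the two incentive constraints gives $\delta(p'-p)\ge(x'-x)\cdot(v-v')\ge-\|v-v'\|_1$.

For smoothing, let $u_\delta$ be the utility of the discounted menu on all of $\mathbb R^k$. Let $Z\ge0$ have a smooth density supported on $\|Z\|_1\le\delta^2$. The utility $\E\,u_\delta(v-Z)$ is smooth, and its payment is at least $(1-\delta)(p(v)-\delta)$.

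(b) Every report gives the buyer the utility that type $(z_S,v_{-S})$ would get from it in $M$. For the inequality, draw $z_S$ from $D_S$.

(c) Run $M$, and let the buyer also purchase whatever remains of item $i$ at unit price $c_i$. An option $(x,p)$ is then worth $x\cdot\min\{v,c\}-p+\sum_i(v_i-c_i)^+$ to him, so he picks the option of type $\min\{v,c\}$. For the inequality, draw the $c_i$ independently with $\Pr[c_i>t]=D_i'(t,\infty)/D_i(t,\infty)$, reading $0/0$ as $0$. Then $\min\{v,c\}\sim D'$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:ub}}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Work in the original unit of money. By Hoeffding's inequality, an item is bad with probability $e^{-\Omega(m)}$. Also $\Pr[s_i>t]\le2^m(\mu_i/t)^{m/2}$, so $\E s_i^2=O(\mu_i^2)$. By Cauchy--Schwarz, $\E\sum_{i\text{ bad}}(s_i+\mu_i)\le e^{-\Omega(m)}\sum_i\mu_i$. By Markov's inequality, this sum is at most $m^{-2}\sum_i\mu_i$ with probability at least $1-1/m$. Every other item has $\mu_i=\Theta(s_i)$, and earns at least $s_i/3$ at price $s_i$.
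\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:verify}]
We drop the index $i$. By \eqref{eq:vc}, $q^*/2\le q(c)\le2q^*$. In particular $c>s$.

\paragraph{The two restrictions.}
Both are tame by Lemma~\ref{lem:dist}. Take $\zeta=0$ and $\nu=-D|_{(c,c']}$. Integrating over quantiles gives $\int\sqrt N\,d|\nu|=O(q^*\sqrt{n(q^*)})$, and \eqref{eq:basic} gives $t|\nu(t,\infty)|=O(q^*b\,n(q^*))$. By definition,
\[ q^*=\gamma\sqrt{Lq^*}\,\min\{\sqrt{n(q^*)},\,1/b\}. \]
So both quantities are $O(\sqrt L\,\gamma\,n(q^*)\sqrt{q^*})=O(\sqrt L\,\xi s/b)$, as (A2) requires.

\paragraph{Tameness of $P$ and $Q$.}
By \eqref{eq:vc}, $\hat q/q\in[\frac12,2]$ on $[0,c]$. Moreover $q\le4s$ on $T$, $C(T)\ge s/2$, and $q\ge s/2$ below $T$. The choice of $q^*$ gives $\psi=O(K/\sqrt L)$. Each bin has $C(B)\le(1+\lambda-\gamma^2)\hat C(B)$, so
\[ C+\gamma^2U\le P\le C+2\hat C+\gamma^2U,\qquad \hat C\le Q\le2\hat C. \]
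With \eqref{eq:vc} and Lemma~\ref{lem:dist}, this shows that $P$ and $Q$ are tame.

\paragraph{An estimate for one interval.}
For an interval $B$ with $\hat C(B)\ge\gamma^2$, \eqref{eq:vc} gives $C(B)/\hat C(B)=1+O(\gamma\,\hat C(B)^{-1/2})$. The signed measure $e_B=C|_B-C(B)\hat C(\cdot\mid B)$ has total mass zero. For each subinterval $I$ of $B$,
\begin{equation}\label{eq:eB}
|e_B(I)|\le|C(I)-\hat C(I)|+\hat C(I)\,\Big|\frac{C(B)}{\hat C(B)}-1\Big|=O\big(\gamma\sqrt{C(I)}+\gamma^2\big).
\end{equation}
Since $C-\Pi C=\sum_{\text{bins}}e_B$, we get $|(C-\Pi C)(t,\infty)|=O(\gamma\sqrt{q(t)})$ for $t<c$. The same bound holds for $\hat C-C$.

\paragraph{The cost of the surrogates.}
Write
\[ \bar A=\lambda C+(1+\lambda)(\hat C-C)+(C-\Pi C)+\gamma^2(U-\hat C). \]
Then $\int t\,d\bar A\le\lambda\mu+\gamma^2s+O(\int_0^c\gamma\sqrt q\,dt)$. On $[0,c]$ we have $q\ge\gamma^2$, so $t\gamma\sqrt q\le5s\gamma q^{a-1/2}\le5s\xi$. The integral is thus at most $\gamma s+5s\xi\ln(c/s)=O(L\xi s)$.

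\paragraph{The decomposition.}
Let $\pi(t)=q(t)/N(t)$ and $T'=\{t\in T:\ t<c,\ \pi(t)<\sqrt L\gamma^2\}$. Where $q\ge s/L$ we have $\pi\ge s/L^2\ge L^4\gamma^2$, so $C(T'\cup\{c\})\le2s/L$. The rest of $T$ is an interval without atoms, of $C$-mass at least $s/4$. On it $\pi\le q\le4s$, and $\pi$ changes by a factor of at most $4$ when $q$ doubles. We can therefore cut it into intervals $B$, called {\em cells}, such that $C(B)=\Theta(\pi(t))$ for all $t\in B$.

Let $\zeta_0$ be the sum of $e_B$ over all cells and all bins other than $T$. Put $\zeta=\zeta_0+\gamma^2(U-\hat C)$. Then
\begin{equation}\label{eq:nu}
\nu=P-Q-\zeta=(C-\Pi C)-\zeta_0-\psi\hat C,
\end{equation}
which is supported on $T$.

\paragraph{Condition (A1).}
For $t\ge c$ we have $\Delta(t)=0$. For $t<c$, only the cell or bin containing $t$ contributes to $\zeta_0(t,\infty)$. We may apply \eqref{eq:eB} to either the part above $t$ or the part below it. Below $T$ we have $N\le2$, and on $T$ we have $q\le4s$. So in all cases
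\[ \zeta_0(t,\infty)^2=O\big(\gamma^2\min\{s,\ q,\ F+\gamma^2\}/N\big). \]

For $t\le s$, the term $\gamma^2(U-\hat C)$ adds at most $\gamma^2$ to $|\Delta|$. So $\Delta^2=O(\gamma^2\min\{s,F+\gamma^2\})=O(\gamma^2\omega\cdot(F+\gamma^2))$. Here $f^P\ge(F+\gamma^2)/3s$, by Lemma~\ref{lem:dist}.

For $s<t<c$, that term adds at most $2\gamma^2q$. Since $N\le1/q$ and $\gamma^2\le\min\{s,q\}$, we get $\Delta^2=O(\gamma^2\min\{s,q\}/N)=O(\gamma^2\omega q/N)$. Here $f^P\ge q/3t\ge q/(15bN)$. This proves (A1).

\paragraph{Condition (A2).}
If $B$ is a cell or the point $\{c\}$, then $\nu$ has density
\[ \frac{C(B)}{\hat C(B)}-\frac{C(T)}{\hat C(T)}-\psi=O(\gamma/\sqrt\pi)-\psi \]
on $B$ with respect to $\hat C$. The implied constant does not depend on $K$. Suppose that $t\in T$ and $b\sqrt{N(t)}<\frac12$. Then $q(t)\ge q^*/2$ implies $\pi(t)\ge L\gamma^2/4$, so $t\notin T'$. Also $n(\hat q(t))<b^{-2}$, so $\psi(t)\ge K\gamma/(2\sqrt{\pi(t)})$. Hence $\nu\le0$ there when $K$ is large.

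Now fix $K$. Everywhere on $T$ we have $\psi=O(\gamma/\sqrt\pi)$. On $T'$ we have $|\nu|=O(C+\hat C)$ and $\gamma/\sqrt\pi\ge L^{-1/4}$. So the values with quantile in $[q,2q]$ carry $|\nu|$-mass $O(L^{1/4}\gamma\sqrt{q\,n(q)})$. There are $O(L)$ such ranges, and \eqref{eq:basic} gives $\int\sqrt N\,d|\nu|=O(L^{5/4}\xi s/b)$.

Finally, $\psi=O(\gamma/(b\sqrt q))$. Summing over the same ranges shows that $\psi\hat C$ gives mass $O(\gamma\sqrt{q(t)}/b)$ to $(t,\infty)$. The other two terms of \eqref{eq:nu} give it $O(\gamma\sqrt{q(t)})$. For $t\in T$, \eqref{eq:basic} now yields
\[ t\,|\nu(t,\infty)|=O\big(\gamma N(t)\sqrt{q(t)}\big)=O(\xi s/b). \]
The same estimate holds for $\nu(T)$, with $t$ the lower end of $T$. Below $T$ the mass $\nu(t,\infty)=\nu(T)$ is constant and $t$ is smaller. This proves (A2).
\end{proof}

\end{document}
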